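# The Threshold and the Exact Risk Exponent for Local Input-to-State Stability of Consensus under Intermittent Communication and Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers linear agents with saturating inputs and finite-energy disturbances. They communicate over directed Markovian topologies whose transition rates vary in a polytope. Silva and Hsieh proposed linear matrix inequalities (LMIs) for invariant regions and mean-square consensus in this model. We show that such guarantees cannot hold if the agents are exponentially unstable and the network can start in a topology without a spanning tree. We then determine what holds in their place, assuming that the vertices of the polytope are irreducible.

If disturbances can enter through the input channels, local input-to-state stability in probability against causal disturbances is equivalent to robust mean-square stability of the unsaturated network. Under this stability, the worst-case probability that energy $\rho$ drives the agents out of a small neighborhood of consensus is $\rho^{\kappa_w/2+o(1)}$, where $\kappa_w$, when finite, is a critical moment order. We also give LMIs for explicit bounds of higher order. In the example of Silva and Hsieh, the worst-case probability of divergence lies between constant multiples of $\rho^{5}$ and $\rho^{4.5}$ for small $\rho$.

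## I. Introduction

Teams of agents often have to reach agreement with bounded actuators and unreliable links. When the agents are open-loop unstable, these limitations interact. Saturation bounds the disagreement that can be recovered [2], and an outage lets the disagreement grow past that bound.

Silva and Hsieh [1] study this problem with general linear agents, finite-energy disturbances and uncertain Markovian topologies. Their main theorem asserts that a set of LMIs implies three properties:

- (i) all trajectories from one ellipsoidal region stay in a larger one;
- (ii) a similar bound holds from the origin;
- (iii) without disturbances, the first region leads to mean-square consensus.

Mean-square domains of attraction also appear in earlier work on saturated jump systems [3]. However, the proof in [1] bounds only the expectation of a Lyapunov function, and it uses a sector condition that is lost once the state leaves the region. We show that the conclusions fail in general. An improved theorem must therefore quantify the probability of failure.

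Existing work provides part of such a theorem. Supermartingale bounds on exit probabilities are given in [4], [5], and Lyapunov conditions for stochastic input-to-state stability in [6], [7]. For linear jump systems, mean-square stability is related to second-moment performance under $\mathscr L_2$ inputs in [8]. This does not show that it is necessary for stability in probability. Indeed, without disturbances, a negative top Lyapunov exponent already gives local convergence with positive probability [9]. Power laws governed by a zero of the moment Lyapunov exponent are classical for random recursions and diffusions [10]–[12], and triangular systems can add logarithmic factors [13]. These power laws concern a fixed probability law, with no worst-case input.

We obtain the following results for the model of [1]. The first two assume irreducible transition rates.

1. **A necessary and sufficient condition.** If disturbances can enter through the input channels, local input-to-state stability in probability is equivalent to robust mean-square stability of the unsaturated network. The equivalence includes the marginal case, and it can fail without the condition on the channels.
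2. **The exact exponents.** In the stable range, we find the exponents of the worst-case exit probability in the initial disagreement and in the energy. For networks with a total outage mode and a nondegeneracy property, they also govern actual divergence.
3. **Explicit bounds.** LMIs with the block structure of those in [1] bound the exit probability by the $k$th power of the usual supermartingale estimate, for each $k\ge1$ at which they are feasible.

The case $k=1$ is Kushner's argument [4], and the exponent without disturbances is of the classical type above. The contributions are the necessity result, the exponent under worst-case disturbances, and the higher-order bound with an energy budget.

**Notation.** $M'$ and $M^*$ are the transpose and conjugate transpose, $\mathrm{He}(M)=M+M'$, and $*$ marks a symmetric block. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. Positive constants $c,C$ may change between lines. They never depend on the rate path, the initial mode or the disturbance. The relation $f\asymp g$ means $cg\le f\le Cg$.

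## II. Preliminaries and Problem Formulation

This section describes the network, explains why sure guarantees are unavailable, and prepares the tools for the main results.

### A. Algebraic Graph Theory

Each mode $\ell\in\{1,\dots,s\}$ defines a directed graph on $N\ge2$ agents with Laplacian $\mathcal L_\ell$. We set $a_{ij}(\ell)=1$ if agent $i$ receives from agent $j$, and $a_{ij}(\ell)=0$ otherwise. A set of agents is *closed* if no edge enters it. A graph without a directed spanning tree has two disjoint nonempty closed sets, namely two of its source components.

### B. Dynamical Network

The agents have states $x_i\in\mathbb R^m$ and obey
$$\dot x_i=Ax_i+B\,\mathrm{sat}(u_i)+Dw_i,\qquad u_i=-\sum_j a_{ij}(\theta_t)K(x_i-x_j),\tag{1}$$
where $D\ne0$ and $\mathrm{sat}$ clips each component at $\pm u_{\max}$.

The Markov process $\theta_t$ has generator $\Pi(t)=[\pi_{\ell j}(t)]$. Here $\Pi(\cdot)$ is an unknown deterministic measurable function with values in $\mathrm{conv}\{\Pi^1,\dots,\Pi^r\}$, called a *rate path*. Let $\bar\pi$ bound all exit rates.

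A disturbance belongs to $\mathcal W_\rho$ if it is *causal*, that is, progressively measurable with respect to $\theta$, and $\int_0^\infty|w_i|^2dt\le\rho$ surely for every $i$. Deterministic signals are included.

**Assumption 2.1.** Every vertex $\Pi^i$ is irreducible.

As in [1], let $z=(U\otimes I_m)x\in\mathbb R^n$, with $n=m(N-1)$, $U=[\mathbf 1\ \ {-I_{N-1}}]$ and $W=[\mathbf 0\ \ {-I_{N-1}}]'$. Then
$$\dot z=A_{\theta_t}z+\bar B\phi(K_{\theta_t}z)+\bar Dw,\qquad \phi(u)=u-\mathrm{sat}(u),\tag{2}$$
where
$$\bar A=I_{N-1}\otimes A,\quad \bar B=U\otimes B,\quad \bar D=U\otimes D,\quad K_\ell=\mathcal L_\ell W\otimes K,\quad A_\ell=\bar A-\bar BK_\ell .$$

**Proposition 2.1.** *Let $\xi^*A=\lambda_u\xi^*$ with $\xi\neq0$ and $\alpha=\mathrm{Re}\,\lambda_u>0$. Suppose that mode $\ell$ has no directed spanning tree and $\Pr\{\theta_0=\ell\}>0$. Fix any gain and rate path.*

*(a) For $w=0$ and every $z(0)$ outside a closed Lebesgue-null set, $|z(t)|$ grows exponentially with positive probability. In particular, $\mathbb E|z(t)|^2\to\infty$.*

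*(b) If $\xi^*D\ne0$, the same occurs from $z(0)=0$ under a deterministic disturbance of arbitrarily small energy.*

*Proof.* Take disjoint closed sets $\mathcal V_1\ni i$ and $\mathcal V_2\ni j$ of mode $\ell$. While $w=0$,
$$\frac{d}{dt}\Big[e^{-\lambda_ut}\xi^*(x_i-x_j)\Big]=e^{-\lambda_ut}\xi^*B\big(\mathrm{sat}(u_i)-\mathrm{sat}(u_j)\big).$$
The right side is bounded by $Ce^{-\alpha t}$ under any switching. Hence, for $\theta\equiv\ell$, the bracket has a limit $\psi$ that is continuous in $z(0)$.

Suppose that $\psi\ne0$ and that $\theta=\ell$ on $[0,T]$, an event of positive probability. After time $T$, the bracket stays within $Ce^{-\alpha T}$ of $\psi$. For large $T$, this gives exponential growth.

For (a), add a real vector $v$ with $\xi^*v\ne0$ to all initial states in $\mathcal V_1$. When $\theta\equiv\ell$, the inputs in $\mathcal V_1\cup\mathcal V_2$ do not change, so $\psi$ changes by $\xi^*v$. The closed set $\{\psi=0\}$ thus meets every line in this direction at most once, and it is null.

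For (b), give all agents of $\mathcal V_1$ the same pulse $v(t)$ on $[0,1]$. When $\theta\equiv\ell$, the inputs in $\mathcal V_1\cup\mathcal V_2$ vanish. Then $\psi=\int_0^1e^{-\lambda_ut}\xi^*Dv\,dt$, which is nonzero for a suitable, arbitrarily small pulse. ∎

**Remark 1.** Take two scalar agents with $A=1/4$, $B=D=1$, $K=5/4$ and $\Pi=\begin{bmatrix}-1&1\\1&-1\end{bmatrix}$. Mode 1 has no link, and in mode 2 agent 2 receives from agent 1. Then $(P_1,P_2)=(5,2)$ satisfies $2A_\ell P_\ell+\sum_j\pi_{\ell j}P_j<0$.

Consequently, the LMIs of [1, Thm. 3.1] hold with $X_\ell=0$, $Y_\ell$ a small multiple of $P_\ell^{-1}$, and $S,\rho$ small, whenever their $(3,3)$ block is negative. That block is printed as $\frac{1-\gamma}{\gamma}I$. Taking $\gamma>1$, Proposition 2.1 contradicts items (ii) and (iii) as printed. Item (i) has $\gamma<1$ and is vacuous as printed. It is also false once the sign of the block is corrected.

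### C. Consensus in probability as a stability problem

**Definition 1.** The network is *locally input-to-state stable in probability* (LISS) if, for every $\varepsilon>0$, there are $\beta\in\mathcal{KL}$, $\chi\in\mathcal K$ and $\delta_0>0$ such that
$$\Pr\{|z(t)|\le\beta(|z(0)|,t)+\chi(\rho)\ \text{ for all }t\ge0\}\ge1-\varepsilon$$
for all $|z(0)|\le\delta_0$, $0\le\rho\le\delta_0$, $w\in\mathcal W_\rho$, rate paths and initial modes.

Fix $R_0>0$ such that no input saturates when $|z|\le R_0$. In this ball, (2) coincides with the *unsaturated network*
$$\dot y=A_{\theta_t}y+\bar Dw.\tag{3}$$
Let $\Phi(t,\tau)$ be its transition matrix, $\Phi(t)=\Phi(t,0)$ and $a=\max_\ell\|A_\ell\|$. With suprema over rate paths and initial modes, define
$$\mu_p(t)=\sup\mathbb E\|\Phi(t)\|^p,\qquad h(\lambda)=\sup\Pr\{\|\Phi(t)\|\ge\lambda\text{ for some }t\}.$$
A shifted rate path is again a rate path, so these bounds also apply conditionally at stopping times. In particular, $\mu_p$ is submultiplicative, and
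$$g(p)=\lim_{t\to\infty}\tfrac1t\log\mu_p(t)=\inf_{t>0}\tfrac1t\log\mu_p(t)$$
exists. This *moment Lyapunov exponent* is convex by Hölder's inequality, and $|g(p)|\le ap$. The *critical order* is
$$\kappa=\sup\{p>0:g(p)<0\}\in[0,\infty],\qquad\sup\emptyset=0.$$
By convexity, $g<0$ exactly on $(0,\kappa)$. Thus $\kappa>2$ means that (3) with $w=0$ is exponentially mean-square stable, uniformly over rate paths.

A subspace is *invariant* if every $A_\ell$ preserves it. Let $\mathcal X$ be the smallest invariant subspace containing $\mathrm{range}\,\bar D$, and let $\|G\|_w$ be the norm of $G$ restricted to $\mathcal X$. Using $\|\cdot\|_w$ in the definitions above gives $g_w$, $h_w$ and $\kappa_w\ge\kappa$. If $D$ has full row rank, then $\kappa_w=\kappa$.

The next lemma is an elementary worst-case form of the classical relation between moments and tails [10]–[12].

**Lemma 2.2.** *The following statements, and their versions with subscript $w$, hold.*

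*(a) If $g(p)<0$, then $\mathbb E\sup_te^{ct}\|\Phi(t)\|^p\le C$. Hence $h(\lambda)\le C\lambda^{-p}$.*

*(b) If $p\ge0$ and $h(\lambda_0)<\lambda_0^{-p}$ for some $\lambda_0>1$, then $\mathbb E\sup_t\|\Phi(t)\|^{p'}\le C$ for some $p'>p$.*

*(c) If $g(p)>0$, or if $0<p=\kappa<\infty$, then $h(\lambda)\ge\lambda^{-p}$ for all $\lambda\ge1$.*

*Proof.* For (a), sum over integer times and use $\|\Phi(t,\tau)\|\le e^{a(t-\tau)}$. For (b), stopping when $\|\Phi\|$ reaches $\lambda_1\ge1$ gives $h(\lambda_1\lambda_2)\le h(\lambda_1)h(\lambda_2)$ for $\lambda_2\ge1$. Thus $h(\lambda_0^j)\le h(\lambda_0)^j$, and any $p'>p$ with $\lambda_0^{p'}h(\lambda_0)<1$ works. If the conclusion of (c) failed, (b) would give $g(p')\le0$ for some $p'>p$. By convexity, this contradicts either hypothesis. ∎

**Lemma 2.3.** *Let Assumption 2.1 hold.*

*(a) Given a piecewise constant mode signal $\omega$ on $[0,T]$, a mode $j$ and $\varepsilon>0$, there is $c>0$ such that, with probability at least $c$, we have $\theta_T=j$ and $\theta=\omega$ outside a set of times of measure less than $\varepsilon$.*

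*(b) There are $c_0>0$ and finitely many deterministic pulses on $[0,1]$, each of energy at most one, with the following property. Let $y_0$ be the zero-state response of (3) at time $1$ to a pulse drawn uniformly among them, independently of $\theta$. Then, for all $G\in\mathbb R^{n\times n}$ and all modes $j$,*
$$\Pr\{\theta_1=j,\ |Gy_0|\ge c_0\|G\|_w\}\ge c_0 .$$

*Proof.* (a) Divide an interval of length $\Delta$ into $s$ equal parts. The total rate out of any nonempty proper set of modes is always at least some $\underline\pi>0$. On each part, some transition out of that set therefore has integrated rate at least $\underline\pi\Delta/s^3$. Making exactly this jump has probability at least $e^{-\bar\pi\Delta}\underline\pi\Delta/s^3$, and making no jump has probability at least $e^{-\bar\pi\Delta}$.

Thus each part adds a mode to the set of modes whose probabilities are bounded below. Any mode can therefore be reached in time $\Delta$ with probability at least $c(\Delta)$. Following $\omega$ with short transfers of this kind proves (a).

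(b) Let $\|G\|_w=1$. Suppose that $G$ annihilates the response for every mode signal and every pulse. Then $Ge^{t_kA_{\ell_k}}\cdots e^{t_1A_{\ell_1}}\bar D=0$ for all small $t_i\ge0$. Differentiation gives $GA_{\ell_k}\cdots A_{\ell_1}\bar D=0$ for all words, contradicting $\|G\|_w=1$.

So some signal and pulse give $Gy_0\neq0$. A positive lower bound persists for nearby $G$ and for signals that are close in measure. Cover the compact set of norm-one maps on $\mathcal X$ by finitely many such neighborhoods, and apply (a). ∎

We use this lemma as follows. Given $\lambda\ge1$, choose a mode $j$, a rate path and a finite horizon on which $\|\Phi\|_w$ reaches $\lambda$ with probability at least $h_w(\lambda)/2$. Run this rate path from time $1$, after the random pulse multiplied by $b>0$. Given $\theta_1=j$, the past and the future are independent. Hence, from every initial mode,
$$\Pr\{|y|\text{ reaches }c_0b\lambda\text{ within the horizon}\}\ge c_0h_w(\lambda)/2.\tag{4}$$

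An *$\varepsilon$-trial at level $R$* consists of a finite horizon, a rate path and a causal input, possibly with independent randomization, with the following property for some $\sigma\in(0,1]$. From every initial mode, the zero-state response of (3) reaches norm $R$ with probability at least $\sigma$, and the expected energy is at most $\varepsilon\sigma$.

**Lemma 2.4.** *Suppose that $\varepsilon$-trials at level $R$ exist for all $\varepsilon>0$, and let $\rho>0$. Then there are a rate path, a randomized causal input of total energy at most $\rho$, and an infinite sequence of consecutive deterministic intervals, called stages, with the following property. In each stage, conditionally on the past and for any state at its start, $|y|\ge R$ occurs with probability at least $1/4$.*

*Proof.* Give stage $j\ge1$ the budget $\rho_j=2^{-j}\rho$, and take a trial with $\varepsilon=\rho_j/16$. Run $\lceil1/\sigma\rceil$ copies in succession. Compute the input of each copy as if it started from zero, and multiply it by an independent fair sign.

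During a copy, the state is $y^{\rm free}\pm y^{\rm trial}$. At any time, one of the two signs gives norm at least $|y^{\rm trial}|$. Each copy thus succeeds with conditional probability at least $\sigma/2$, and some copy succeeds with probability at least $1-e^{-1/2}$.

The expected energy of the stage is at most $2\varepsilon$. Turn the input off for the rest of the stage if its energy reaches $\rho_j$. By Markov's inequality, this has probability at most $1/8$. Finally, $1-e^{-1/2}-1/8>1/4$. ∎

## III. Main Results

This section establishes i) the threshold for LISS and the exact exponents, ii) their consequences for divergence, and iii) LMIs for explicit bounds. Define the worst-case exit probability
$$F_R(\delta,\rho)=\sup\Pr\{|z(t)|\ge R\text{ for some }t\},$$
where the supremum is over $|z(0)|\le\delta$, $w\in\mathcal W_\rho$, rate paths and initial modes.

**Theorem 3.1.** *Consider the network (1) under Assumption 2.1, and let $0<R\le R_0$.*

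*(i) If $\kappa>0$ and $\kappa_w>2$, the network is LISS, and almost every trajectory that stays in $\{|z|<R\}$ reaches consensus asymptotically. For $0<p<\kappa$ and $0<p_w<\kappa_w$, there are $c,C>0$ such that, for all small $\delta,\rho\ge0$,*
$$c\big(\delta^{\kappa}+\rho^{\kappa_w/2}\big)\le F_R(\delta,\rho)\le C\big(\delta^{p}+\rho^{p_w/2}\big).\tag{5}$$
*A term with an infinite exponent is read as zero.*

*(ii) Suppose that $g_w(2)>0$, as is the case when $0<\kappa_w<2$. For every $\rho>0$, some rate path and some deterministic $w\in\mathcal W_\rho$ drive $z$ from $0$ to norm $R$ with probability one.*

*(iii) If $\mathrm{range}\,B\subseteq\mathrm{range}\,D$, the pair $(A,D)$ is stabilizable, and $\kappa\le2$, then the conclusion of (ii) holds with a causal $w$.*

*(iv) LISS implies $\kappa>0$ and $\kappa_w\ge2$. If $\mathrm{range}\,B\subseteq\mathrm{range}\,D$, the network is LISS if and only if $\kappa>2$.*

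The range condition covers both $D=B$ and the choice $D=I$ used in [1].

*Proof.* **(i)** Write the solution of (3) as $\Phi(t)z(0)+y^w(t)$, where $y^w(t)\in\mathcal X$ is the zero-state response. Let $H(\lambda)$ be the worst-case probability that $|y^w|$ reaches $\lambda$ under total energy at most one.

Since $\kappa_w>2$, there is $T$ with $\sup\mathbb E\|\Phi(T)\|_w^2\le1/4$. Let $y_j=y^w(jT)$, and let $E_j$ be the energy spent on $I_j=[jT,(j+1)T]$. Variation of constants gives
$$\mathbb E|y_{j+1}|^2\le\tfrac12\mathbb E|y_j|^2+C\,\mathbb EE_j,\qquad\max_{I_j}|y^w|^2\le C\big(|y_j|^2+E_j\big).$$
Summation yields $\mathbb E\sum_j\max_{I_j}|y^w|^2\le C$ for unit energy. Thus $y^w\to0$ almost surely, and $H(\lambda)\le C\lambda^{-2}$.

Together with Lemma 2.2(a), this shows that the solution of (3) tends to zero almost surely. It also shows that, with probability at least $1-\varepsilon$,
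$$|y(t)|\le M_\varepsilon\big(e^{-ct}|z(0)|+\sqrt\rho\big)\quad\text{for all }t.$$
For small data, this bound is below $R_0$, so $z=y$ on that event. This proves LISS and the convergence claim.

We now improve the bound on $H$. Stop when $|y^w|$ first equals $M_0$. Afterwards, $y^w$ is the free response from a vector of norm $M_0$ in $\mathcal X$, plus a zero-state response with energy at most one. The strong Markov property gives
$$H(\lambda)\le H(M_0)\Big[h_w\Big(\frac{\lambda}{2M_0}\Big)+H\Big(\frac\lambda2\Big)\Big],\qquad\lambda\ge M_0.\tag{6}$$
Let $\bar h\ge h_w$ be any positive nonincreasing function on $(0,\infty)$ satisfying $\bar h(\lambda/2)\le L\bar h(\lambda)$ for some constant $L$. Choose $M_0=2^J$ with $LH(M_0)\le1/2$. The quantity $Q=\sup_{\lambda\le\lambda_1}H(\lambda)/\bar h(\lambda)$ is finite, and (6) gives
$$Q\le\max\{1/\bar h(M_0),\ L^{J+1}+Q/2\}.$$
This bounds $Q$ independently of $\lambda_1$. Therefore
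$$H\le C\bar h.\tag{7}$$
Since $z=y$ until the norm first reaches $R$,
$$F_R(\delta,\rho)\le h\Big(\frac R{2\delta}\Big)+H\Big(\frac R{2\sqrt{N\rho}}\Big).\tag{8}$$
Lemma 2.2(a) and (7), with $\bar h=C\lambda^{-p_w}$, give the upper bound in (5).

If $\|\Phi\|\ge\lambda$, then some column of $\Phi$ has norm at least $\lambda/\sqrt n$. Combining this fact with (4) for $b=\sqrt\rho$ gives
$$F_R(\delta,0)\ge\frac1n\,h\Big(\frac{\sqrt nR}{\delta}\Big),\qquad F_R(0,\rho)\ge\frac{c_0}2\,h_w\Big(\frac R{c_0\sqrt\rho}\Big).\tag{9}$$
In the second inequality, one of the deterministic pulses does at least as well as the random choice. Lemma 2.2(c) now gives the lower bound in (5).

**(ii)** If $0<\kappa_w<2$, convexity gives $g_w(2)>0$. By continuity, $g_w(2)>0$ implies $g_w(p)>0$ for some $p<2$. Lemma 2.2(c) then yields
$$\sup_{\lambda\ge1}\lambda^2h_w(\lambda)=\infty.\tag{10}$$
By (4), the pulse with $b=R/(c_0\lambda)$ is an $\varepsilon$-trial with $\varepsilon=C/(\lambda^2h_w(\lambda))$. Lemma 2.4 applies, so norm $R$ is reached almost surely. By Fubini's theorem, we can fix the signs and pulse choices while keeping probability one for every initial mode. The resulting input does not depend on $\theta$.

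**(iii)** We first construct $\varepsilon$-trials at level $2R$ for the system
$$\dot y=A_{\theta_t}y+v.\tag{11}$$
Lemmas 2.3 and 2.4 apply to (11) with $\bar D$ replaced by $I$, so that $h_w$ becomes $h$. At least one of the following three cases occurs.

*Case 1: $\lambda^2h(\lambda)$ is unbounded.* This is (10), and the trials of (ii) apply.

*Case 2: $\lambda^{-2}\le h(\lambda)\le C\lambda^{-2}$ for all $\lambda\ge1$.* Use the pulse, rate path and horizon of (4), and reset the clock when the pulse ends. The running maximum $M(t)=\max_{\tau\le t}\|\Phi(\tau)\|$ is locally Lipschitz, with $M(0)=1$ and $0\le\dot M\le aM$. We take $\dot M$ to be the upper left derivative, which is causal.

For $\nu\in(0,1)$, apply
$$v=\nu\,(\dot M/M)\,y$$
until $M=\lambda$ or the horizon ends. Then $y(t)=bM(t)^\nu\Phi(t)y_0$. Set $b=2R/(c_0\lambda^{1+\nu})$. The argument for (4) shows that level $2R$ is reached with probability at least $\sigma=c_0\lambda^{-2}/2$.

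Since $|y_0|\le C$, we have $|v|^2\le C\nu^2b^2M^{1+2\nu}\dot M$. The expected energy is therefore at most
$$b^2+C\nu^2b^2\int_1^\lambda x^{1+2\nu}h(x)\,dx\ \le\ b^2+C\nu b^2\lambda^{2\nu}\ \le\ C\big(\lambda^{-2\nu}+\nu\big)\sigma,$$
with $C$ independent of $\nu$ and $\lambda$. Take $\nu$ small, and then $\lambda$ large.

*Case 3: $h(\lambda_0)<\lambda_0^{-2}$ for some $\lambda_0>1$.* By Lemma 2.2(b), $\mu_2$ is bounded and $g(p')\le0$ for some $p'>2$. If $g(1)<0$, convexity would give $\kappa>2$. Hence $g(1)\ge0$, so $\mu_1(T)\ge1$ for all $T$. By the Paley–Zygmund inequality, some mode and rate path give $\Pr\{\|\Phi(T)\|\ge1/4\}\ge c$, with $c$ independent of $T$.

After a pulse with $b=8Re^{-T^{1/3}}/c_0$, run this rate path. Apply $v=T^{-2/3}y$ until $|y|\ge2R$ or time $T$ elapses. Without stopping, the final state would be $be^{T^{1/3}}\Phi(T)y_0$. By Lemma 2.3(b), the success probability is at least $cc_0$. The energy is at most $b^2+4R^2T^{-1/3}$, which tends to zero.

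In every case, Lemma 2.4 provides an input $v$ of arbitrarily small energy under which (11) reaches norm $2R$ almost surely. It remains to reproduce its effect through $\bar D$.

Write $B=DE$. Since $U$ has full row rank, $(\bar A,\bar D)$ is stabilizable. Choose $\Theta$ such that $\bar A+\bar D\Theta$ is Hurwitz, and set
$$\dot\zeta=(\bar A+\bar D\Theta)\zeta-v,\quad\zeta(0)=0,\qquad w=\big(\Theta+(I_N\otimes E)K_{\theta_t}\big)\zeta .$$
Then $\dot\zeta=A_{\theta_t}\zeta+\bar Dw-v$, so $y+\zeta$ solves (3). Moreover,
$$\sup_t|\zeta|^2+\int_0^\infty|w|^2dt\le C\int_0^\infty|v|^2dt .$$
For small enough energy, $w\in\mathcal W_\rho$ and $|\zeta|\le R$. Hence $y+\zeta$, and therefore $z$, reaches norm $R$ almost surely. Fix the auxiliary randomness as in (ii).

**(iv)** Apply Definition 1 with $\rho=0$ to the $n$ coordinate vectors multiplied by $\delta\le\delta_0$, where $\beta(\delta,0)<R_0$. With probability at least $1-n\varepsilon$,
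$$\|\Phi(t)\|\le\sqrt n\,\beta(\delta,t)/\delta\quad\text{for all }t.$$
Thus $h(\lambda_0)<1$ for some $\lambda_0>1$, and $\Phi(t)\to0$ in probability, uniformly over rate paths. Lemma 2.2(b) with $p=0$ bounds a moment of some order $p'>0$. Uniform integrability gives $\mu_{p'/2}(t)\to0$, so $\kappa>0$. Item (ii) then excludes $\kappa_w<2$.

Next, $\kappa>0$ forces $(A,B)$ to be stabilizable. Otherwise, an uncontrollable eigenvalue with nonnegative real part would give $\|\Phi(t)\|\ge1$ for all $t$. Under the range condition, $(A,D)$ is then stabilizable as well, and (iii) excludes $\kappa\le2$. Conversely, $\kappa>2$ gives $\kappa_w>2$, and (i) applies. ∎

Leaving a small ball need not destroy consensus. The next result gives conditions under which the two events have comparable probabilities. Define $F_\infty$ in the same way as $F_R$, using the event $\{|z(t)|\to\infty\}$.

**Corollary 3.2 (divergence).** *Let Assumption 2.1 hold. Suppose that $\mathcal L_{\ell_0}=0$ for some mode $\ell_0$, that $A$ has no eigenvalue on the imaginary axis, and that the stable subspace of $\bar A$ contains no nonzero invariant subspace.*

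*(a) If $\kappa>0$ and $\kappa_w>2$, then, for small $\delta$ and $\rho$,*
$$F_\infty(\delta,\rho)\asymp h(1/\delta)+h_w(1/\sqrt\rho),$$
*with $h(\infty)=h_w(\infty)=0$. In particular, $F_\infty$ satisfies (5). A single deterministic pulse on $[0,1]$ attains $F_\infty(0,\rho)$ up to a constant factor.*

*(b) In items (ii) and (iii) of Theorem 3.1, the disturbance can be chosen so that $|z(t)|\to\infty$ with probability one.*

*Proof.* Let $\Gamma$ be the unstable spectral projection of $\bar A$, and set $R=e^{-a}R_0/2$. Since the controls are bounded, $|(I-\Gamma)z(t)|\le C_0$ along all trajectories with $|z(0)|\le R$ and $\rho\le1$. We claim that, for small $\rho$, divergence has probability at least some $p_0>0$ from every state with $|z|\ge R$ and $|(I-\Gamma)z|\le C_0$.

First suppose that $|\Gamma z(0)|\ge\varepsilon$. The controls vanish in mode $\ell_0$, so
$$\big|e^{-\bar At}\Gamma z(t)-\Gamma z(0)\big|\le C\sqrt\rho+C\int_0^\infty e^{-c\tau}\mathbf 1_{\{\theta_\tau\ne\ell_0\}}\,d\tau .$$
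For small $\rho$, Lemma 2.3(a) makes the right side at most $\varepsilon/2$ with probability bounded below. On this event, $z$ diverges.

Next suppose that $|z(0)|=R$. Over all mode signals and $t\le1$, the vectors $\Phi(t)z(0)$ span a nonzero invariant subspace. Hence one of them has a nonzero unstable component. By compactness and Lemma 2.3(a), $\max_{t\le1}|\Gamma\Phi(t)z(0)|\ge c$ with probability at least $c$. For small $\rho$, no saturation occurs on $[0,1]$, and the disturbance changes $\Gamma z$ by at most $c/2$. The first case then applies.

Finally, let $|z(0)|>R$. With probability bounded below, the process spends nearly all of a long fixed interval in mode $\ell_0$. At its end, $|(I-\Gamma)z|\le R/2$. Either the trajectory has met the sphere $|z|=R$, or $|\Gamma z|\ge R/2$. This proves the claim, and hence $p_0F_R\le F_\infty\le F_R$.

In the free linear system, the second step followed by a stay in mode $\ell_0$ doubles the norm of any vector with probability bounded below. Thus $h(2\lambda)\ge ch(\lambda)$ and $h_w(2\lambda)\ge ch_w(\lambda)$. We may therefore take $\bar h=h_w$ in (7), and (8)–(9) prove (a).

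For (b), use the stages of Lemma 2.4 with a small total budget. At the start of each stage, either $|z|\ge R$, or $z$ follows (3) until it reaches norm $R$. The conditional probability of divergence is thus at least $p_0/4$ at the start of every stage. By Lévy's zero–one law, divergence has probability one. Fix the auxiliary randomness as before. ∎

The constants in (5) are not explicit. We next give computable bounds, on regions in which the inputs may saturate.

Fix a real number $k\ge1$ and let $f(x)=(x^k-1)/k$. For $j\ne\ell$, choose an interval $[\underline x_{\ell j},\overline x_{\ell j}]\subset[0,\infty)$ and scalars $b_{\ell j}\ge0$, $d_{\ell j}$ such that
$$f(x)\le b_{\ell j}x+d_{\ell j}\quad\text{on }[\underline x_{\ell j},\overline x_{\ell j}].$$
The chord of $f$ is one choice. For $k=1$, take $b_{\ell j}=1$ and $d_{\ell j}=-1$, and omit (14) below.

**Theorem 3.3.** *Let $\gamma>0$. Suppose that there are $\eta>0$, symmetric $Y_\ell>0$, diagonal $S_\ell>0$ and matrices $X_\ell$ such that, for all vertices $i$, modes $j\neq\ell$ and rows $q$,*
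$$\begin{bmatrix}\Lambda^i_\ell&*&*&*\\S_\ell\bar B'+X_\ell&-2S_\ell&*&*\\\bar D'&0&-\eta I&*\\(\Xi^i_\ell)'&0&0&-Q_\ell\end{bmatrix}<0,\tag{12}$$
$$\begin{bmatrix}Y_\ell&*\\(K_\ell Y_\ell-X_\ell)_{(q)}&\gamma u_{\max}^2\end{bmatrix}\ge0,\tag{13}$$
$$\underline x_{\ell j}Y_j\le Y_\ell\le\overline x_{\ell j}Y_j,\tag{14}$$
*where*
$$\Lambda_\ell^i=\mathrm{He}(A_\ell Y_\ell)+\sum_{j\ne\ell}\pi^i_{\ell j}d_{\ell j}Y_\ell,\qquad\Xi^i_\ell=\Big[\sqrt{\pi^i_{\ell j}b_{\ell j}}\,Y_\ell\Big]_{j\ne\ell},\qquad Q_\ell=\mathrm{diag}(Y_j)_{j\ne\ell}.$$
*Set $V_\ell(z)=z'Y_\ell^{-1}z$. Then, for every initial state and mode, rate path and $w\in\mathcal W_\rho$,*
$$\Pr\big\{V_{\theta_t}(z(t))\le\gamma^{-1}\text{ for all }t,\ \ z(t)\to0\big\}\ \ge\ 1-\Big[\gamma\big(V_{\theta_0}(z(0))+N\eta\rho\big)\Big]^k.\tag{15}$$
*Moreover, if $r=1$, $\Pi^1$ is irreducible and $\mathrm{range}\,B\subseteq\mathrm{range}\,D$, then the network is LISS if and only if the conditions with $k=1$ are feasible for some $\gamma$.*

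*Proof.* Let $P_\ell=Y_\ell^{-1}$ and $G_\ell=X_\ell P_\ell$. When $V_\ell\le\gamma^{-1}$, inequality (13) bounds each component of $(K_\ell-G_\ell)z$ by $u_{\max}$ in absolute value. Checking each component of $\phi=\phi(K_\ell z)$ gives the sector inequality of [14],
$$\phi'S_\ell^{-1}(\phi-G_\ell z)\le0 .$$
Take the Schur complement of the last block of (12), and evaluate the resulting form at $(P_\ell z,\,S_\ell^{-1}\phi,\,w)$. By (14), $V_j/V_\ell$ lies in $[\underline x_{\ell j},\overline x_{\ell j}]$. Using the sector inequality and averaging over the vertices, we obtain
$$\dot V_\ell-\eta|w|^2+V_\ell\sum_{j\ne\ell}\pi_{\ell j}(t)f(V_j/V_\ell)\le-c|z|^2\tag{16}$$
whenever $V_\ell\le\gamma^{-1}$. The term containing the sum is read as zero at $z=0$.

Let $\varrho(t)=\eta\big(N\rho-\int_0^t|w|^2d\tau\big)\ge0$ be the weighted unspent energy. Since $f$ is convex and $f(1)=0$,
$$f\Big(\frac{V_j+\varrho}{V_\ell+\varrho}\Big)\le\frac{V_\ell}{V_\ell+\varrho}\,f\Big(\frac{V_j}{V_\ell}\Big).$$
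Hence the drift of $(V_{\theta_t}+\varrho)^k$ in mode $\ell$ is at most $k(V_\ell+\varrho)^{k-1}$ times the left side of (16).

Let $\tau_*=\inf\{t:V_{\theta_t}>\gamma^{-1}\}$. By Dynkin's formula, $(V_{\theta_t}+\varrho)^k$ stopped at $\tau_*$ is a bounded nonnegative supermartingale. Therefore
$$\gamma^{-k}\Pr\{\tau_*<\infty\}\le\big(V_{\theta_0}(z(0))+N\eta\rho\big)^k .$$
Since $f(x)\ge x-1$, inequality (16) also bounds the drift of $V_{\theta_t}$ by $\eta|w|^2-c|z|^2$. Thus $\mathbb E\int_0^{\tau_*}|z|^2dt<\infty$. Almost surely on $\{\tau_*=\infty\}$, both $z$ and $\dot z$ are square integrable, so $z\to0$. This proves (15).

For the last claim, feasibility implies $\mathrm{He}(P_\ell A_\ell)+\sum_j\pi_{\ell j}P_j<0$, and hence $\kappa>2$. Conversely, if $\kappa>2$ and $r=1$, these coupled inequalities have positive definite solutions, by the standard characterization of mean-square stability [8]. Then (12)–(13) hold with $X_\ell=0$, $S_\ell$ small, and $\eta,\gamma$ large. Theorem 3.1(iv) completes the proof. ∎

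**Remark 2.** For $k=1$, conditions (12)–(13) are strict versions of those in [1], with corrected signs and scaling. With the choices $\gamma=1/(1+N\eta\rho)$ and $V_{\theta_0}=1$ made there, the right side of (15) is zero. A useful guarantee requires a gap between the initial level plus the energy and the outer level.

### A. Optimization methods for design

*1) Disturbance tolerance at a prescribed risk.* Fix $\gamma=1$, $k$ and the affine bounds on $f$, and minimize $\eta$ subject to (12)–(14). This is a semidefinite program. From consensus, any feasible point certifies the tolerance
$$\rho=\varepsilon^{1/k}/(N\eta)$$
at failure probability $\varepsilon$. The quadratic argument gives only order $\varepsilon$. Under the hypotheses of Theorem 3.1(i) with $\kappa_w<\infty$, the true tolerance for a ball of radius $R\le R_0$ is $\varepsilon^{2/\kappa_w+o(1)}$. We do not claim that the LMIs always attain this exponent.

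*2) Synthesis of the gain.* Following the change of variables in [1], take $Y_\ell=\omega_\ell I_{N-1}\otimes Y_0$ and $\bar K=KY_0$, here with fixed weights $\omega_\ell>0$. The conditions are then linear in $Y_0$ and $\bar K$.

*3) A limit on every gain.* Let $A$ have an eigenvalue with real part $\alpha>0$. Let $\mathcal M$ be a set of modes whose union graph has no directed spanning tree. Let $-\beta_{\mathcal M}$ be the spectral abscissa of the principal submatrix, indexed by $\mathcal M$, of any vertex $\Pi^i$.

From some initial mode, the process with generator $\Pi^i$ stays in $\mathcal M$ up to time $t$ with probability at least $e^{-\beta_{\mathcal M}t}$. On this event, two internally synchronized closed groups separate according to $e^{At}$. Hence $g(p)\ge p\alpha-\beta_{\mathcal M}$, and
$$\kappa\le\beta_{\mathcal M}/\alpha\quad\text{for every }K.$$
A similar ratio, for a single unstable mode, appears in [15]. Under Assumption 2.1 and the range condition, Theorem 3.1(iv) shows that no gain achieves LISS unless $\beta_{\mathcal M}>2\alpha$.

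## IV. Numerical Results

The examples use only matrix calculations that can be checked by hand.

**Example 4.1.** Consider the network of [1, Example 4.1], which has three agents, $D=I_2$, and
$$A=\begin{bmatrix}0.1&-0.1\\0.1&-3\end{bmatrix},\quad BK=\begin{bmatrix}0.5&2.5\\0&0\end{bmatrix},\quad\Pi=\begin{bmatrix}-2&1&1\\2&-4&2\\1&1&-2\end{bmatrix}.$$
Mode 1 has edges $2\to3$ and $3\to1$, mode 2 has no edge, and mode 3 has the edge $3\to2$. We show that $9<\kappa=\kappa_w<10$.

Let $A_c=A-BK$, $e_1=x_3-x_2$ and $e_2=x_1-x_3$. Without saturation, $e_1$ follows $(A_c,A,A_c)$ in the three modes. Likewise, $e_2$ follows $(A_c,A,A)$, with the extra term $BKe_1$ in mode 1. In the agent coordinates $\zeta=(x_{(1)},\,12x_{(2)}-0.4x_{(1)})$, the matrices $A$ and $A_c$ become
$$\begin{bmatrix}29/300&-1/120\\-29/750&-899/300\end{bmatrix},\qquad\begin{bmatrix}-73/150&-13/60\\73/375&-437/150\end{bmatrix}.$$
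Their symmetric parts are less than $0.097I$ and $-0.48I$, respectively.

In these coordinates, let $V=|e_1|^2+\varepsilon|e_2|^2$ with $\varepsilon$ small. The growth rates of $\sqrt V$ are then below the entries of $\Delta=\mathrm{diag}(-0.48,0.097,0.097)$. For $v=(1,2.85,3.43)'$,
$$(\Pi+9\Delta)v=-(0.04,\ 0.05195,\ 0.01561)' .$$
Thus $\mathbb E\big[v_{\theta_t}V^{9/2}\big]$ decays exponentially, and $\kappa>9$.

The same calculation makes Theorem 3.3 feasible with $k=4.5$. Take $V_\ell=v_\ell^{2/9}V$, one-point intervals, $b_{\ell j}=0$, $d_{\ell j}=(v_j/v_\ell-1)/k$, $X_\ell=0$, $S_\ell$ small, and $\eta,\gamma$ large.

For the upper bound, set $e_1=0$ and let $\zeta$ be the coordinates of $e_2$. Both matrices point into the cone $|\zeta_2|\le0.12\,\zeta_1$ on its boundary. In this cone, $\dot\zeta_1/\zeta_1$ is at least the corresponding entry of $\tilde\Delta=\mathrm{diag}(-0.513,0.0956,0.0956)$. Since
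$$(\Pi+10\tilde\Delta)(1,3.2,4)'=(0.07,\ 0.2592,\ 0.024)',$$
we have $g(10)>0$, and so $\kappa<10$.

The eigenvalues of $A$ are approximately $0.097$ and $-2.997$, and its stable eigenvector is not an eigenvector of $A_c$. On an invariant subspace contained in the stable subspace, mode 1 therefore forces $e_1=0$ and then $e_2=0$. Corollary 3.2 applies and gives
$$c\rho^{5}\le F_\infty(0,\rho)\le C\rho^{4.5}\qquad\text{for small }\rho .$$
For $u_{\max}=3$, this probability is asserted in [1] to be zero when $N\rho<145.1$. It is in fact positive for every $\rho>0$. It is also of much smaller order than the $O(\rho)$ bound obtained by repairing the quadratic argument.

**Example 4.2.** The range condition in Theorem 3.1(iv) cannot be dropped. Use the graphs and rates of Remark 1 with
$$A=\begin{bmatrix}-1&0&0\\1&-1&0\\0&-1&1/4\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad K=\begin{bmatrix}2&-6&3/4\end{bmatrix}.$$
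In the free linear system, $(y_1,y_2)$ decays deterministically. The third axis is invariant, with growth rates $1/4$ and $-1/2$. Its moment Lyapunov exponent is the largest eigenvalue of $\Pi+p\,\mathrm{diag}(1/4,-1/2)$, whose determinant is $p(2-p)/8$. Thus $g(2)\ge0$. Variation of constants and Minkowski's inequality give $g(p)<0$ for $1\le p<2$. Hence $\kappa=2$, and for $D=I$ the network is not LISS.

Now take $D=(1,0,0)'$. The pair $(A,D)$ is controllable, so $\kappa_w=2$ again. Along (3), the functions
$$V_1=2y_3^2,\qquad V_2=y_3^2+4y_2y_3$$
have drifts $0$ and $20y_2^2-8y_1y_2$, including the jump terms. Neither drift involves $w$.

Under unit energy and zero initial state, $(y_1,y_2)$ is bounded in both the supremum norm and the $\mathscr L_2$ norm, and $V_\ell+C\ge|y|^2/2$. Dynkin's formula therefore gives $H(\lambda)\le C\lambda^{-2}$. Since $\kappa>0$, the argument in Theorem 3.1(i) shows that this network is LISS. Both behaviors thus occur at $\kappa=\kappa_w=2$.

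## V. Conclusions

For exponentially unstable agents with saturating inputs, a Markovian topology without a spanning tree rules out sure invariance and mean-square consensus on open regions. With irreducible rates and disturbances that can enter through the input channels, stability in probability holds exactly when the unsaturated network is robustly mean-square stable. Its critical moment orders give the exact exponents of the worst-case exit probability, and LMIs give explicit bounds. Two questions remain open here: a complete test at $\kappa_w=2$ without the range condition, and the design of gains that maximize $\kappa_w$.
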